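\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Lee--Yang Zeros of Matrix Models with Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zeros, as a function of complex sources, of the partition function of the complex square matrix model with interaction $\lambda\Tr(MM^\dagger)^p$, $\lambda>0$. For $p=2$ we prove a Lee--Yang theorem at every size $N$: starting from any physical source, the zeros along each positive rank-one direction of $JJ^\dagger$ are real and negative. No polynomial potential of higher degree has this property at all sizes. We also obtain a zero-free tube around all physical sources. Its width is independent of $N$, in operator norm for $p=2$ and in Hilbert--Schmidt norm for $p\ge3$. For rank-one sources and every $p$, the model is exactly a one-dimensional gas of hard rods. For $p=2$ this locates the rank-one Yang--Lee edge at large $N$.
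\end{abstract}

\noindent\textbf{keywords} Random Matrix; Cumulants; Lee--Yang Theorem; Constructive Field Theory

\section{Introduction}

The cumulants of a random matrix are the Taylor coefficients of its free energy with sources, $\log Z(\lambda,N,J)$. Constructive field theory controls them uniformly in the size $N$ by expansions over trees. For the quartic model see \cite{GK}. For the interaction $\Tr(MM^\dagger)^p$ see \cite{KRS} without sources and \cite{Riv} with sources. For variational versions aimed at large quartic couplings see \cite{Saz,Riv2}.

These works concern the complex plane of $\lambda$ and keep the sources small. In \cite{GK,Riv} one assumes $\|J^\dagger J\|<\epsilon_\lambda$ for an unspecified $\epsilon_\lambda$, and \cite{Riv} also bounds the order of the cumulants. In \cite{Riv2} one assumes $\|JJ^\dagger\|\le1$. The obstruction to larger sources, and the growth of the cumulants with their order, are both governed by the complex zeros of $Z$ in $J$. We therefore fix $\lambda>0$ and ask: \emph{where are these zeros, and do they obey a Lee--Yang theorem?} The answer distinguishes $p=2$ from all higher orders.

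\medskip
For the Lee--Yang theorem see \cite{LY}; for quartic scalar fields \cite{SG}; for its consequences on cumulants \cite{New75}; and for vector spins \cite{LS}, recently extended to all $O(N)$ ferromagnets in \cite{Liu,Sun}. These theorems require radial spins with ferromagnetic pair interactions. They do not apply to $\Tr(MM^\dagger)^2$, which couples four different entries. Zeros of a chiral random matrix model in the quark mass and the chemical potential were studied in \cite{HJV}, but we know of no Lee--Yang theorem in the source of an interacting matrix model.

The closest ideas are scalar. Newman \cite{New76} classified the measures on $\R$ which keep the Lee--Yang property under every Gaussian factor. Our approximating weights, and the first step of our converse, come from his classification. For such weights, matrix integrals with sources are also dual to averages of characteristic polynomials \cite{BH,Des}; we do not use this duality.

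\medskip
All our results are for complex square matrices and positive couplings, which need not be small.

\section{The model}

In this paper $M,J,K$ are complex $N\times N$ matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $E_{ab}$ are the matrix units. The Fuss--Catalan function $T_p$ is the solution of $T_p=1+zT_p^p$ analytic at $z=0$.

\begin{definition}
Let $V$ be a real polynomial of degree $p\ge2$ with positive leading coefficient. We set
\[
Z_{V,N}(J,K)=\frac{\int dM\,e^{-\Tr V(MM^\dagger)+\Tr(JM^\dagger+MK)}}{\int dM\,e^{-\Tr V(MM^\dagger)}} .
\]
A source is \emph{physical} if $K=J^\dagger$. The model of \cite{Riv}, continued to all sources, is
\[
Z(\lambda,N;J,K):=Z_{V,N}(NJ,NK),\qquad V(x)=N(x+\lambda x^p).
\]
\end{definition}

Let $\phi(u)=\sum_{k\ge0}u^k/k!^2=I_0(2\sqrt u)$ and $w=e^{-V}$. For a polynomial $P$ put
\[
F_P(y)=\int_0^\infty P(x)\,\phi(xy)\,w(x)\,dx .
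\]

\begin{proposition}\label{det}
$Z_{V,N}$ is a symmetric entire function of the eigenvalues $y_1,\dots,y_N$ of $Y=JK$:
\begin{equation}\label{detf}
Z_{V,N}=C\,\frac{\det\,[F_{x^{k-1}}(y_i)]_{i,k=1}^N}{\prod_{i<j}(y_j-y_i)},\qquad C\neq0 .
\end{equation}
It vanishes if and only if $\prod_i(y-y_i)$ divides $F_P(y)$ for some complex polynomial $P\ne0$ of degree less than $N$. The same holds for any positive weight $w$ with exponential decay.
\end{proposition}

\begin{proof}
For physical sources, \eqref{detf} is the classical formula recalled in the Appendix. Both sides are entire in $(J,K)$, so it holds for all sources. The quotient in \eqref{detf} is the determinant of the divided differences $F_{x^{k-1}}[y_1,\dots,y_i]$, which gives the criterion.
\end{proof}

We write $Z_{V,N}(Y)$ or $Z_{V,N}(y_1,\dots,y_N)$. This function is positive when all $y_i\ge0$. Choosing $J=Y\|Y\|^{-1/2}$, $K=\|Y\|^{1/2}\mathbf 1$ and using $\Tr V(MM^\dagger)\ge c\|M\|_2^4-C$, we get
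\begin{equation}\label{order}
\log|Z_{V,N}(Y)|\le C_{V,N}(1+\|Y\|)^{2/3}.
\end{equation}
The \emph{rank-one partition function} is
\[
Z_N(y):=Z(\lambda,N;\sqrt y\,E_{11},\sqrt y\,E_{11}).
\]

\begin{definition}
If $Y$ has no eigenvalue in $(-\infty,0)$, we denote by
\[
\Theta(Y)=\int_0^\infty\big|\im\Tr(t+Y)^{-1}\big|\,dt
\]
the total variation of $\arg\det(t+Y)$ over $t>0$.
\end{definition}

One has $\Theta(Y)\le\sum_{y_i\ne0}|\arg y_i|$. Nonnegative eigenvalues and pairs of conjugate eigenvalues do not contribute to $\Theta$.

\section{Amplitudes of Hard Rods}

Let $\pi_n$ be the monic orthogonal polynomials of $d\mu=|z|e^{-N(z^2+\lambda z^{2p})}dz$ on $\R$. They obey
\[
z\pi_n=\pi_{n+1}+r_n\pi_{n-1},\qquad r_n=H_n/H_{n-1},\qquad H_n=\int\pi_n^2\,d\mu,
\]
with $r_0=0$. Put $\sigma_n=\lceil n/2\rceil/N$.

For $0\le j\le p-1$, let $c_{n,j}$ be the coefficient of $\pi_{n+2j+1}$ in $z^{2p-1}\pi_n$. It is a sum over the paths with $2p-1$ steps $\pm1$ from $n$ to $n+2j+1$. Such a path has $p-1-j$ down steps, and a down step from height $l$ has weight $r_l$.

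\begin{definition}
For $n\ge0$ and $1\le j\le p-1$, the \emph{rod} $(n,j)$ is the set $\{n,\dots,n+2j\}$. Its \emph{amplitude} is
\[
\gamma_{n,j}=p\lambda\,c_{n,j}\prod_{i=1}^{2j+1}\frac{r_{n+i}}{\sigma_{n+i}}>0 .
\]
\end{definition}

For $p=2$ all rods have three sites and $c_{n,1}=1$.

\section{Results}

Our main theorem allows both signs of the mass term, so it includes the double well.

\begin{theorem}[Lee--Yang theorem for the quartic model]\label{th1}
Let $V(x)=sx+gx^2$ with $s\in\R$, $g>0$, and let $N\ge1$.
\begin{itemize}
\item[(i)] If $Y$ has no eigenvalue in $(-\infty,0)$ and $\Theta(Y)<\pi$, then $Z_{V,N}(Y)\ne0$.
\item[(ii)] For every Hermitian $Y_0\ge0$ and every vector $v\neq0$ there are $\xi_l>0$, with $\sum_l\xi_l<\infty$, such that
\begin{equation}\label{prod}
Z_{V,N}(Y_0+\zeta\,vv^\dagger)=Z_{V,N}(Y_0)\prod_l(1+\xi_l\zeta),\qquad\zeta\in\C .
\end{equation}
\end{itemize}
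\end{theorem}

To see the usual form of the theorem, let $J_0$ be any physical source whose column $b$ vanishes. Adding $hE_{ab}$ to $J_0$ and $hE_{ba}$ to $J_0^\dagger$ adds $h^2E_{aa}$ to $Y$. Hence, in the presence of $J_0$,
\[
\big\langle e^{2h\re M_{ab}}\big\rangle=\prod_l(1+\xi_lh^2)
\]
has \emph{only imaginary zeros}. The cumulant of order $2k$ of $2\re M_{ab}$ is $(-1)^{k-1}\frac{(2k)!}{k}\sum_l\xi_l^k$, so these cumulants alternate in sign at all orders.

\begin{theorem}[Failure at higher order]\label{th2}
Let $p\ge3$.
\begin{itemize}
\item[(i)] For each $N$, the function $Z_N(y)$ has non-real zeros if $\lambda>0$ is small enough.
\item[(ii)] For every $V$ of degree $p$ there are $N$ and $y_2,\dots,y_N>0$ such that $y\mapsto Z_{V,N}(y,y_2,\dots,y_N)$ has non-real zeros.
\end{itemize}
\end{theorem}

For every $p$ the zeros nevertheless stay away from the physical sources. Any source can be written uniquely as $J=J_1+iJ_2$, $K=J_1^\dagger+iJ_2^\dagger$. Let $\kappa_k(L)$ be the cumulant of order $k$ of $2N\re\Tr(LM^\dagger)$ in the presence of the physical source $J_1$.

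\begin{theorem}[Zero-free tube]\label{th3}
Let $\lambda>0$, $N\ge1$, $k\ge2$, and let $J_1$ and $L$ be arbitrary.
\begin{itemize}
\item[(i)] Let $p=2$ and $\delta=\sqrt{2/(27\lambda)}$. Then $Z(\lambda,N;J,K)\ne0$ if $\|J_2\|<\delta$, and
\[
|\kappa_k(L)|\le6N^2(k-1)!\,\delta^{2-k}\|L\|^k .
\]
\item[(ii)] Let $p\ge2$. There is $c_p>0$ such that, with $\delta=c_p\lambda^{-1/(2p-2)}$, one has $Z(\lambda,N;J,K)\ne0$ if $\|J_2\|_2<\delta$, and
\[
|\kappa_k(L)|\le8N(k-1)!\,\delta^{2-k}\|L\|_2^k .
\]
\end{itemize}
\end{theorem}

In rank one there is an expansion which converges for all positive couplings and all $y$.

\begin{theorem}[Hard-rod expansion]\label{th4}
For $p\ge2$, $\lambda>0$, $N\ge1$ and $y\in\C$,
\begin{equation}\label{gas}
Z_N(y)=\sum_{\mathcal G}\ \prod_{(n,j)\in\mathcal G}\gamma_{n,j}\,y^j ,
\end{equation}
where $\mathcal G$ runs over the finite families of disjoint rods in $\{2N-2,2N-1,\dots\}$. The sum converges absolutely. There is $c_p'>0$ such that $Z_N(y)\ne0$ for $|y|\le c_p'\max(\lambda^{-1/(p-1)},\lambda^{1/p})$.
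\end{theorem}

\begin{theorem}[Yang--Lee edge]\label{th5}
Let $p=2$, $\lambda>0$ and $R=T_2(-6\lambda)$. As $N\to\infty$, the zero of $Z_N$ closest to the origin tends to $-y_c$, where
\[
y_c=\frac2{27\lambda R^3}=\frac4{9R(1-R)}\ge\frac{16}9 .
\]
Locally uniformly on $\C\setminus(-\infty,-y_c]$,
\begin{equation}\label{limit}
\lim_{N\to\infty}\frac1N\log Z_N(y)=-2\int_1^\infty\log T_3\big(-2\lambda y\,T_2(-6\lambda\sigma)^3\big)\,d\sigma .
\end{equation}
\end{theorem}

\section{Proof of the Theorems}

\subsection{Strategy}

The proof has four parts.
\begin{itemize}
\item For Theorem \ref{th1}, Rolle's theorem forces the phase of $F_P$ to vary a great deal on the negative axis. The zeros of $F_P$ other than the $y_i$ are too few to account for this variation.
\item For Theorem \ref{th2}, many large sources produce an arbitrarily large effective mass for the remaining entry.
\item For Theorem \ref{th3}, the Langevin equation with a complex source keeps the imaginary part of the field bounded.
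\item For Theorems \ref{th4} and \ref{th5}, an integration by parts gives the transfer recursion of the rod gas.
\end{itemize}

\subsection{Proof of the part concerning the quartic model}

For an integer $m\ge1$ let $\epsilon=\sqrt{2g/m}$ and
\[
w_m(x)=e^{-sx}\big[(1+\epsilon x)e^{-\epsilon x}\big]^m=\exp\Big(-sx-2g\int_0^x\frac{u\,du}{1+\epsilon u}\Big).
\]
These weights decrease to $e^{-V}$. Up to a constant, $w_m=(x+a)^me^{-bx}$ with $a=1/\epsilon$ and $b=s+m\epsilon$. We take $m$ so large that $b>0$. By dominated convergence, the corresponding partition functions $Z^{(m)}$ tend to $Z_{V,N}$ locally uniformly. We first prove (i) for $Z^{(m)}$.

Let $\cL=y\partial_y^2+\partial_y$. Then $\cL\phi(xy)=x\phi(xy)$, and $\int_0^\infty e^{-bx}\phi(xy)\,dx=e^{y/b}/b$. For the weight $w_m$ we thus have
\begin{equation}\label{Pi}
F_P=c\,(\cL+a)^mP(\cL)\,e^{y/b}=e^{y/b}\,\Pi_P(y),\qquad c>0,
\end{equation}
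where $\Pi_P$ is a polynomial of degree exactly $m+\deg P$. The next lemma is of Laguerre's type; see \cite{Koz} for the action of $\cL$ on functions whose zeros are all negative.

\begin{lemma}\label{rolle}
If $\Pi$ is a real polynomial with at least $k\ge0$ distinct zeros in $(-\infty,0)$, then $(\cL+a)(e^{y/b}\Pi)$ has at least $k+1$.
\end{lemma}

\begin{proof}
For $t\ge0$ put $G(t)=e^{-t/b}\Pi(-t)$ and $\psi(t)=\phi(at)\ge1$. Then $(t\psi')'=a\psi$, and $\psi,\psi'$ grow at most like $e^{C\sqrt t}$. Let
\[
W=t\psi^2(G/\psi)'=t(\psi G'-\psi'G),\qquad W'=\psi\,[(tG')'-aG].
\]
The function $G/\psi$ vanishes at $k$ positive points and at infinity, so $W$ vanishes at $k$ positive points. Since $W$ also vanishes at $0$ and at infinity, $W'$ vanishes at $k+1$ positive points. Finally $(tG')'-aG$ is the value of $-(\cL+a)(e^{y/b}\Pi)$ at $y=-t$.
\end{proof}

By \eqref{Pi} and Lemma \ref{rolle}, \emph{$\Pi_P$ vanishes at $m$ or more distinct negative points for every real $P$}.

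Suppose now that $Z^{(m)}(Y)=0$ and that $Y$ has no negative eigenvalue. Let $q(y)=\prod_i(y-y_i)$. By Proposition \ref{det} there is a complex $P\ne0$ of degree less than $N$ such that $q$ divides $\Pi_P$. The quotient has degree at most $m-1$. Write
\[
\Pi_P=q\,Q_0\,Q,\qquad \deg Q_0=l,\qquad\deg Q\le m-1-l,
\]
where $Q_0$ is monic with all its zeros in $(-\infty,0]$, and $Q$ has no zero there. Let $\vartheta(t)$ be a continuous argument of $(qQ)(-t)$ for $t>0$. Each zero of $Q$ contributes less than $\pi$ to the variation of $\vartheta$, so
\begin{equation}\label{up}
\int_0^\infty|\vartheta'|\,dt\le\Theta(Y)+\pi(m-1-l).
\end{equation}

For real $\chi$ we have $\im\big(e^{-i\chi}\Pi_P(-t)\big)=\Pi_{P_\chi}(-t)$, where $P_\chi$ is the coefficientwise imaginary part of $e^{-i\chi}P$. This function vanishes at $m$ or more points $t>0$, and at most $l$ of them come from $Q_0$. So, for every $\chi$, one has $\vartheta(t)\in\chi+\pi\mathbb Z$ at $m-l$ or more points. Integrating over $\chi\in[0,\pi)$ gives
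\begin{equation}\label{low}
\int_0^\infty|\vartheta'|\,dt=\int_\R\#\vartheta^{-1}(u)\,du\ge\pi(m-l).
\end{equation}
Comparing \eqref{up} and \eqref{low} we get $\Theta(Y)\ge\pi$. This is (i) for $Z^{(m)}$.

To pass to the limit, fix the number $r$ of nonzero eigenvalues. The map $y\mapsto\im(t+y)^{-1}$ is continuous from $\C\setminus(-\infty,0]$ to $L^1(\R_+,dt)$. Hence the condition $\Theta<\pi$ defines an open subset of $(\C\setminus(-\infty,0])^r$. The entire function $Z_{V,N}(y_1,\dots,y_r,0,\dots,0)$ equals $1$ at the origin, so it vanishes identically on no component of this set. Hurwitz's theorem gives (i).

For (ii), let $\zeta\notin(-\infty,0]$. For $t>0$,
\[
\det(t+Y_0+\zeta vv^\dagger)=\det(t+Y_0)\,\big(1+\zeta\,v^\dagger(t+Y_0)^{-1}v\big).
\]
The function $v^\dagger(t+Y_0)^{-1}v$ is positive and decreasing. So the determinant does not vanish, and its argument moves monotonically between $\arg\zeta$ and $0$. Thus $\Theta\le|\arg\zeta|<\pi$, and all the zeros in $\zeta$ are negative. By \eqref{order} the order in $\zeta$ is less than $1$, and Hadamard's theorem gives \eqref{prod}. Theorem \ref{th1} is proved. \qed

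\subsection{Proof of the part concerning higher orders}

For $f$ analytic with $f(0)\ne0$, define $s_k$ by $\log(f(y)/f(0))=\sum_{k\ge1}(-1)^{k-1}s_ky^k/k$. The functions in Theorem \ref{th2} have order less than $1$ and are positive on $[0,\infty)$. If their zeros are all real, then $s_k=\sum_l\xi_l^k$ with $\xi_l>0$, hence
\begin{equation}\label{CS}
s_p^2\le s_{p-1}s_{p+1}.
\end{equation}
This inequality is invariant under rescaling of $y$. Since $p\ge3$, it is also invariant under multiplication of $f$ by $e^{cy}$. We show that it fails.

\medskip\noindent\emph{Weak coupling.}
Completing the square gives
\[
Z_N(\lambda^{-1/p}u)=C\,e^{N\lambda^{-1/p}u}\;\mathbb E\,\Psi\big(\sqrt u\,E_{11}+\lambda^{1/(2p)}G\big),\qquad\Psi(M)=e^{-N\Tr(MM^\dagger)^p},
\]
where $G$ is Gaussian with covariance $1/N$. The expectation is even in $h=\sqrt u$. Since $\Psi$ is a Schwartz function, as $\lambda\to0$ it tends to $e^{-Nh^{2p}}$ with all its derivatives in $h$. In the variable $u$ we get $s_p^2\to p^2N^2$ and $s_{p\pm1}\to0$. This proves (i).

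\medskip\noindent\emph{Large mass.}
Let $f_a(y)=\int_0^\infty e^{-ax-V(x)}\phi(xy)\,dx$. In the same way, with $G$ a standard complex Gaussian variable,
\[
f_a(a^2u)=a^{-1}e^{au}\;\mathbb E\,e^{-V(|\sqrt u+G/\sqrt a|^2)} .
\]
As $a\to\infty$, the $s_k$ of this function with $k\ge2$ tend to those of $e^{-V(u)}$, for which $s_p\ne0=s_{p+1}$. We fix $a>0$ such that $f_a$ violates \eqref{CS}.

\medskip\noindent\emph{Producing the mass with sources.}
Let $m'=\lfloor e^am\rfloor$, $n=m'-m+1$ and
\[
P_m(x)=\prod_{j=m}^{m'}(1-x/j).
\]
As $m\to\infty$ we have $P_m(x)\to e^{-ax}$, and $|P_m(x)|\le e^{(a+1)x}$ for $x\ge0$. So $F_{P_m}\to f_a$ locally uniformly. We claim that $F_{P_m}$ has $n$ large positive zeros.

Let $c$ be one of the $n+1$ points $m-\frac12,\dots,m'+\frac12$. As $p\ge3$, there is $\eta>0$ such that, for large $m$ and all $x\ge0$,
\[
V'(c)\ge\eta m^2,\qquad\frac{V'(x)-V'(c)}{x-c}\ge\eta m .
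\]
Recall that $\phi(u)=\prod_{k\ge1}(1+u/u_k)$ with $u_k>0$. On $\R_+$, therefore, $\phi'/\phi$ decreases from $1$ and $u\phi'/\phi$ increases from $0$ to $\infty$. So the equation $y\,(\phi'/\phi)(cy)=V'(c)$ has a unique solution $y(c)>0$. It increases with $c$, and $y(c)\ge\eta m^2$.

Put $U(x)=V(x)-\log\phi(x\,y(c))$, and let $\nu_c$ be the probability measure proportional to $e^{-U}dx$ on $\R_+$. We have $U'(c)=0$ and $U'(x)/(x-c)\ge\eta m$. Hence $e^{-U(x)+\eta m(x-c)^2/2}$ decreases with $|x-c|$ on each side of $c$. It follows that, under $\nu_c$, $|x-c|$ is stochastically dominated by the modulus of a centered Gaussian variable of variance $1/(\eta m)$. On the other hand
\[
\Big|\frac{P_m(x)}{P_m(c)}-1\Big|\le\exp\Big(|x-c|\sum_{j=m}^{m'}\frac1{|c-j|}\Big)-1\le e^{C|x-c|\log m}-1 .
\]
The $\nu_c$-average of the right side tends to $0$, uniformly in $c$. So for large $m$, $F_{P_m}(y(c))$ has the sign of $P_m(c)$, which alternates with $c$. This gives $n$ distinct zeros $y_2,\dots,y_{n+1}\ge\eta m^2$.

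Since $Z_{V,n}(y_2,\dots,y_{n+1})>0$, every $P$ of degree at most $n$ for which $F_P$ vanishes at these points is a multiple of $P_m$. Expanding \eqref{detf} along its first row we obtain
\[
Z_{V,n+1}(y,y_2,\dots,y_{n+1})=C\,\frac{F_{P_m}(y)}{\prod_{j\ge2}(1-y/y_j)},\qquad C\neq0 .
\]
As $\sum_j1/y_j=O(1/m)$, the fraction tends to $f_a$ locally uniformly. It therefore violates \eqref{CS} for large $m$. Theorem \ref{th2} is proved. \qed

\subsection{Proof of the part concerning the tube}

We use the complex Langevin equation \cite{Par}. Its confinement to a strip for a scalar quartic action was observed in \cite{AGS}.

Let $\cE$ be the real Euclidean space of the Hermitian matrices $\hat M=\left(\begin{smallmatrix}0&M\\M^\dagger&0\end{smallmatrix}\right)$, with scalar product $\Tr AB$. We regard $Z$ as a function of $S=\hat J_1+i\hat J_2\in\cE+i\cE$. Its integrand is $\exp\{-\frac N2\Tr(\hat M^2+\lambda\hat M^{2p})+N\Tr S\hat M\}$. With $W$ a standard Brownian motion in $\cE$, consider
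\begin{equation}\label{lang}
dX=(S-X-p\lambda X^{2p-1})\,dt+\sqrt{2/N}\,dW,\qquad X_0=0 .
\end{equation}
Write $X=A+iB$ and $X^{2p-1}=A'+iB'$ with $A,B,A',B'\in\cE$. The noise does not act on $B$:
\[
\dot B=\hat J_2-B-p\lambda B' .
\]

\medskip\noindent\emph{Confinement in case (i).}
Here $B'=A^2B+ABA+BA^2-B^3$. Let $b=(6\lambda)^{-1/2}$, so that $b-2\lambda b^3=2b/3=\delta$. The spectrum of $B$ is symmetric. At a first time when $\|B\|=b$, there would be a unit vector $v$ with $Bv=bv$ and $v^\dagger\dot Bv\ge0$. But
\[
v^\dagger B'v=2b|Av|^2+(Av)^\dagger B(Av)-b^3\ge-b^3 ,
\]
so $v^\dagger\dot Bv\le\|J_2\|-\delta<0$. Hence $\|B\|<b$ as long as the solution exists.

\medskip\noindent\emph{Confinement in case (ii).}
Let $\beta=\|B\|_2$ and work in a basis where $A=\mathrm{diag}(a_i)$. Then $\Tr BB'$ is a sum of traces of words with $2j$ letters $B$ and $2p-2j$ letters $A$, with sign $(-1)^{j-1}$, for $1\le j\le p$. For real $x,x'$,
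\[
2\sum_{k=0}^{2p-2}x^kx'^{\,2p-2-k}-x^{2p-2}-x'^{\,2p-2}=(x+x')^2\sum_{k=0}^{p-2}x^{2k}x'^{\,2p-4-2k}\ge0 .
\]
So the words with $j=1$ contribute at least $\sum_ia_i^{2p-2}(B^2)_{ii}$.

For $j\ge2$, let $\bar B$ be the symmetric matrix $(|B_{ik}|)$, whose norm is at most $\beta$. Apply the arithmetic--geometric mean inequality to the factors $|a_i|$ in the expansion of the trace. This bounds the trace of each word by
\[
\sum_ia_i^{2p-2j}(\bar B^{2j})_{ii}\le\beta^{2j-2}\sum_ia_i^{2p-2j}(B^2)_{ii}.
\]
Therefore, for some $C_p>0$,
\[
\Tr BB'\ge\sum_i(B^2)_{ii}\Big[a_i^{2p-2}-\sum_{j=2}^p\binom{2p-1}{2j-1}\beta^{2j-2}a_i^{2p-2j}\Big]\ge-C_p\beta^{2p},
\]
and $\frac12\frac{d}{dt}\beta^2\le\sqrt2\|J_2\|_2\,\beta-\beta^2+p\lambda C_p\beta^{2p}$. Define $b$ by $p\lambda C_pb^{2p-2}=\frac12$, and put $\delta=b/\sqrt8$. If $\|J_2\|_2<\delta$, then $\beta$ never reaches $b$.

\medskip\noindent\emph{Absence of zeros.}
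In both cases put $\tilde A=A-\sqrt{2/N}\,W$. By the inequalities of H\"older and Young, the terms $-\Tr\tilde A^2-p\lambda\Tr\tilde A^{2p}$ absorb the mixed terms in $\frac12\frac d{dt}\|\tilde A\|_2^2$. This leaves
\[
\frac d{dt}\|\tilde A\|_2^2\le C\big(1+\|S\|_2^2+\|W\|_2^{2p}\big),
\]
where $C$ may depend on $N$ and $\lambda$. So \eqref{lang} has a global solution for $S$ in the tube. It is bounded by a polynomial in $\sup_{u\le t}\|W_u\|_2$, locally uniformly in $S$. For each Brownian path, $X_t$ is holomorphic in $S$. Hence $m_t(S)=\mathbb EX_t$ is holomorphic in the tube, and its imaginary part $\mathbb EB_t$ has norm at most $b$.

For $S\in\cE$ the action is strongly convex. Coupling with the stationary solution shows that $m_t(S)\to N^{-1}\nabla\log Z(S)$ as $t\to\infty$. Together with the bound on the imaginary parts, this makes the family $m_t$ locally bounded in the tube. By Vitali's theorem it converges there to a holomorphic function $m$, and $\nabla Z=NmZ$ by analytic continuation. Thus
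\[
Z(\hat J_1+i\hat J_2)=Z(\hat J_1)\exp\Big(iN\int_0^1\Tr\hat J_2\,m(\hat J_1+iu\hat J_2)\,du\Big)\ne0 .
\]

Finally $\kappa_k(L)=f^{(k-1)}(0)$, where $f(\zeta)=N\Tr\hat L\,m(\hat J_1+\zeta\hat L)$. If $|\im f|\le\Lambda$ on $|\zeta|<\rho$, then $|f^{(k-1)}(0)|\le2(k-1)!\,\Lambda\rho^{1-k}$. In case (i) take $\Lambda=2N^2b\|L\|$ and $\rho=\delta/\|L\|$. In case (ii) take $\Lambda=\sqrt2Nb\|L\|_2$ and $\rho=\delta/\|L\|_2$. Theorem \ref{th3} is proved. \qed

\subsection{Proof of the part concerning the rods}

\noindent\emph{The recursion.}
Consider the Dunkl derivative \cite{Dun} and its exponential,
\[
\cD f(z)=\frac1{2N}\Big[f'(z)+\frac{f(z)-f(-z)}{2z}\Big],\qquad\Phi(z)=\sum_{n\ge0}\frac{z^n}{\sigma_1\cdots\sigma_n}.
\]
One has $\cD z^n=\sigma_nz^{n-1}$ and $\cD_z\Phi(hz)=h\Phi(hz)$. The even part of $\Phi(z)$ is $\phi(N^2z^2)$. Integration by parts shows that the adjoint of $\cD$ for $\mu$ is $\cD^*=z+p\lambda z^{2p-1}-\cD$.

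The polynomial $\cD^*\pi_n$ is orthogonal to all polynomials of degree at most $n$, and $\int\pi_{n+1}\cD^*\pi_n\,d\mu=\sigma_{n+1}H_n$. Therefore
\begin{gather}
\cD^*\pi_n=\frac{\sigma_{n+1}}{r_{n+1}}\,\pi_{n+1}+p\lambda\sum_{j=1}^{p-1}c_{n,j}\,\pi_{n+2j+1},\label{raise}\\
\sigma_{n+1}=r_{n+1}(1+p\lambda c_{n,0})\ge r_{n+1}+p\lambda r_{n+1}^p .\label{string}
\end{gather}
The inequality keeps only the path which oscillates between $n$ and $n+1$.

Define entire functions $\rho_n$, with $\rho_n(0)=1$, by
\[
\int\pi_n(z)\Phi(hz)\,d\mu(z)=\frac{H_n\,h^n}{\sigma_1\cdots\sigma_n}\,\rho_n(h^2).
\]
By \eqref{detf}, $Z_N(y)$ is proportional to $y^{1-N}F_P(N^2y)$, where $\deg P\le N-1$ and $F_P$ vanishes to order $N-1$ at $0$. This means that $P$ is orthogonal to $1,\dots,x^{N-2}$, so $P(z^2)$ is proportional to $\pi_{2N-2}(z)$. Hence $Z_N=\rho_{2N-2}$. Integrating \eqref{raise} against $\Phi(hz)$ gives
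\begin{equation}\label{rec}
\rho_n(y)=\rho_{n+1}(y)+\sum_{j=1}^{p-1}\gamma_{n,j}\,y^j\rho_{n+2j+1}(y).
\end{equation}

\medskip\noindent\emph{The boundary condition.}
By \eqref{string}, $r_l\le C\sqrt l$ at fixed $N,\lambda$. The coefficient of $y^k$ in $\rho_n$ is the coefficient of $\pi_n$ in $z^{n+2k}$, divided by $\sigma_{n+1}\cdots\sigma_{n+2k}$. The numerator is a sum over at most $\binom{n+2k}k$ paths, each of weight at most $C^k(n+2k)^{k/2}$. The denominator is at least $\big(\frac{n+2k}{2eN}\big)^{2k}$. The quotient is thus at most $(C'n^{-1/2})^k/k!$, and $\rho_n\to1$ locally uniformly as $n\to\infty$.

\medskip\noindent\emph{The amplitudes.}
Let $\tau(\sigma)=\min\big(1,(\lambda\sigma^{p-1})^{-1/p}\big)$. By \eqref{string}, $r_l\le\sigma_l\tau(\sigma_l)$. Let $n\ge2N-2$ and $\sigma=\sigma_{n+1}\ge1$. Every height $l$ occurring in $c_{n,j}$ has $\sigma_l\le(p+1)\sigma$. With $\tau=\tau(\sigma)$ and $C$ depending only on $p$, we get
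\begin{equation}\label{gam}
\gamma_{n,j}\le C\lambda(\sigma\tau)^{p-1-j}\tau^{2j+1}=C\min(\lambda\sigma^{p-1},1)\,(\tau/\sigma)^j .
\end{equation}
In particular $\sum_{n,j}\gamma_{n,j}<\infty$, so the sum \eqref{gas} converges absolutely. Equation \eqref{rec} says that the site $n$ is either empty or the first site of a rod. Iterating it, and using $\rho_n\to1$, proves \eqref{gas}.

\medskip\noindent\emph{The zero-free disk.}
The ratios $u_n=\rho_n/\rho_{n+1}$ tend to $1$ and obey
\begin{equation}\label{ratio}
u_n=1+\sum_{j=1}^{p-1}\frac{\gamma_{n,j}\,y^j}{u_{n+1}\cdots u_{n+2j}} .
\end{equation}
Suppose that
\begin{equation}\label{small}
\sum_j\gamma_{n,j}\,(9|y|/4)^j\le1/3\qquad\text{for all }n\ge2N-2 .
\end{equation}
Downward induction then gives $|u_n-1|\le1/3$ and $\rho_n\ne0$ for all these $n$. Now $\min(\lambda\sigma^{p-1},1)\le(\lambda\sigma^{p-1})^{j/(p-1)}$ and $\tau\le\min(1,\lambda^{-1/p})$. So \eqref{gam} yields $\gamma_{n,j}\le C\min(\lambda^{1/(p-1)},\lambda^{-1/p})^j$, and \eqref{small} holds in the stated disk. Theorem \ref{th4} is proved. \qed

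\subsection{Proof of the part concerning the edge}

For $p=2$, \eqref{string} reads $\sigma_n=r_n[1+2\lambda(r_{n-1}+r_n+r_{n+1})]$. We follow Freud's argument \cite{Fre}. Fix $\sigma\ge1$, and let $\overline r$ and $\underline r$ be the largest and smallest limit points of $r_n$ when $N\to\infty$ and $\sigma_n\to\sigma$. Then
\[
\overline r\,[1+2\lambda(\overline r+2\underline r)]\le\sigma\le\underline r\,[1+2\lambda(\underline r+2\overline r)] ,
\]
which forces $\overline r=\underline r=\sigma T_2(-6\lambda\sigma)$. Hence
\[
\gamma_{n,1}\to\gamma(\sigma):=2\lambda\,T_2(-6\lambda\sigma)^3 .
\]
The function $\gamma$ is decreasing, and \eqref{gam} gives $\gamma_{n,1}\le C_\lambda\sigma_{n+1}^{-3/2}$ uniformly in $N$. So $\sup_{n\ge2N-2}\gamma_{n,1}\to\gamma(1)=4/(27y_c)$.

By Theorem \ref{th1}, $Z_N(y)=\prod_l(1+\xi_ly)$. Let $y_N=1/\max_l\xi_l$. Condition \eqref{small} reads $\gamma_{n,1}|y|\le4/27$, so $\liminf y_N\ge y_c$.

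Let $|y|<y_c$. On the bidisk $|u'-1|,|u''-1|\le1/3$, the map $(u',u'')\mapsto1+\gamma(\sigma)y/(u'u'')$ has Lipschitz constant at most $27\gamma(\sigma)|y|/4<1$ for the maximum norm. Its fixed point is $1/T_3(-\gamma(\sigma)y)$. By \eqref{ratio}, the largest distance from this point to a limit point of $u_n$ is contracted by the same constant, hence is zero.

Now $\log Z_N=\sum_{n\ge2N-2}\log u_n$ and $|\log u_n|\le C\sigma_{n+1}^{-3/2}$. Dominated convergence gives \eqref{limit} for $|y|<y_c$, and the convergence is locally uniform because the functions are uniformly bounded. By Lagrange inversion, $\log T_3(z)=\sum_{k\ge1}\frac1{3k}\binom{3k}kz^k$. Comparing coefficients,
\[
\frac1N\sum_l\xi_l^k\longrightarrow a_k:=\frac23\binom{3k}k\int_1^\infty\gamma(\sigma)^k\,d\sigma .
\]
Since $\sum_l\xi_l^k\le y_N^{1-k}\sum_l\xi_l$, we have $\limsup y_N\le(a_1/a_k)^{1/(k-1)}$ for every $k\ge2$. As $a_k^{1/k}\to27\gamma(1)/4=1/y_c$, we conclude that $y_N\to y_c$.

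On a compact subset of $\C\setminus(-\infty,-y_c]$ and for large $N$, we now have $|\log(1+\xi_ly)|\le C\xi_l$. Vitali's theorem extends \eqref{limit} to this domain. The second expression for $y_c$ follows from $6\lambda R^2=1-R$. Theorem \ref{th5} is proved. \qed

\medskip
As a check, the change of variable $t=T_2(-6\lambda\sigma)$ gives $a_1=R(4-R)/3$, which is the known planar two-point function.

\subsection{Conclusion}

We can now say how large the sources of the quartic model may be. Let $\epsilon_\lambda^*$ be the largest number such that $Z(\lambda,N;J,K)\ne0$, for all $N$, whenever $JK$ has spectral radius less than $\epsilon_\lambda^*$. Apply Theorem \ref{th3} to $J=K=\mathrm{diag}(\sqrt{y_i})$, and Theorem \ref{th5} to rank-one sources. For $p=2$ and all $\lambda>0$ this gives
\[
\frac2{27\lambda}\le\epsilon^*_\lambda\le\frac2{27\lambda\,T_2(-6\lambda)^3}.
\]
Thus $\epsilon_\lambda^*\sim2/(27\lambda)$ as $\lambda\to0$, and the constant $2/27$ in Theorem \ref{th3} cannot be improved.

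Two questions remain open for $p\ge3$. We do not know whether the tube of Theorem \ref{th3} can be taken in operator norm. Nor do we know whether the zeros of $Z_N(y)$, with no other source present, become real at large coupling.

\section{Appendix: the Berezin--Karpelevich integral}

We recall the following result \cite{BK,GW,JSV}. Let $x,y$ be positive diagonal $N\times N$ matrices and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. There is a constant $c_N>0$ such that
\[
\int_{U(N)^2}dU\,dU'\,e^{2\re\Tr(U\sqrt x\,U'\sqrt y)}=c_N\,\frac{\det[\phi(x_iy_j)]}{\Delta(x)\Delta(y)} .
\]
The law of $M$ is invariant under left and right multiplication by unitary matrices. The eigenvalues of $MM^\dagger$ have density proportional to $\Delta(x)^2\prod_iw(x_i)$. For a physical source the partition function is therefore proportional to
\[
\frac1{\Delta(y)}\int_{\R_+^N}\det[x_i^{k-1}]\,\det[\phi(x_iy_j)]\prod_iw(x_i)\,dx_i ,
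\]
and Andr\'eief's identity gives \eqref{detf}.

\end{document}
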